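\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Short mixtures for linear combinations of bilateral gamma variables]{Linear combinations of bilateral gamma random variables: short mixture representations and worst-case optimal approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barman and Vellaisamy represented a linear combination of independent bilateral gamma (BG) random variables as a BG distribution with two random shape parameters. Let $\kappa$ be the ratio of the largest scale to the smallest, and let $\ell=\log(1/\eps)$. Their double series can need order $\kappa^2\ell^2$ terms to collect all but $\eps$ of its mass. We show that one random scale and a random sign suffice, and we find their distribution. This gives an exact series that needs $O(\ell\min\{\log 2\kappa,\ell\})$ terms, provided the total shape is bounded above and the effective shape $\Lambda$ (the variance divided by the squared largest scale) is bounded below. Next, we prove that every linear combination is within total variation distance $\eps$ of a mixture of $O(\ell(1+\min\{\log\kappa,\ell/\Lambda\}))$ BG distributions, uniformly in the number of summands. For small $\eps$, this order is optimal over each class $\{\kappa\le\kappa_0,\ \Lambda\ge\lambda\}$ with $\kappa_0\ge2$ and $1\le\lambda\le\ell/100$, even in the Kolmogorov distance. Finally, we give applications to Gaussian quadratic forms and to put prices.
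\end{abstract}

\maketitle

\section{Introduction}

A weighted sum of independent gamma random variables (r.v.s) with positive weights is a gamma r.v.\ with a random shape parameter. For chi-square summands this goes back to Robbins and Pitman \cite{RP} and Ruben \cite{Ruben}. Arbitrary shapes were treated by Moschopoulos \cite{Mos} and by Vellaisamy and Upadhye \cite{VU}, and indefinite quadratic forms by Robinson \cite{Rob} and Press \cite{Press}. Recently, Barman and Vellaisamy \cite[Theorem 3.1]{BV} proved that a linear combination $T_n$ of independent bilateral gamma (BG) r.v.s satisfies
\begin{equation}\label{old}
T_n\sim BG(\eta,\,p+L_n,\,\xi,\,q+M_n).
\end{equation}
Here $\eta,\xi$ are the largest rates on the two sides, $p,q$ are the total shapes, and $L_n,M_n$ are independent integer-valued r.v.s. For series in the non-central case, see Gaunt and Sutcliffe \cite{GS} and Almeida Garc\'ia et al.\ \cite{AG}.

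Such a representation is useful when a moderate number of its terms carries nearly all the mass. The mixture \eqref{old}, like those of \cite{Mos,VU,AG}, expresses the summands at the smallest scale present. If $\kappa$ denotes the ratio of the extreme scales, its weights can therefore decay as slowly as $(1-1/\kappa)^k$ in each index. With $\ell=\log(1/\eps)$, order $\kappa^2\ell^2$ terms of \eqref{old} may be needed for accuracy $\eps$, already when $n=2$ (Example \ref{ex}). Approximation by a single gamma or BG distribution, studied in \cite{AET,BRSS,BV}, avoids this cost, but its error cannot be prescribed. Lindsay, Pilla and Basak \cite{LPB} proposed finite gamma mixtures fitted by moments. To our knowledge, the number of components that is needed has not been determined.

In this paper, we improve \eqref{old} and determine that number in the worst case. We first obtain an exact representation in which only one side has a random scale and the shapes increase by at most one (Theorem \ref{one}). It yields an exact series of BG distributions in which, for bounded total shape, $\kappa^2\ell^2$ is replaced by $\ell\log2\kappa$. If the effective shape $\Lambda$ defined in \eqref{par} is also bounded below, then $O(\ell^2)$ terms suffice whatever the weights are (Theorem \ref{main}). No exact series can avoid a dependence on the total shape (Proposition \ref{shape}). We remove this dependence for approximations: with no assumption on the linear combination, a mixture of
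\[
C\ell\,\bigl(1+\min\{\log\kappa,\ \ell/\Lambda\}\bigr)
\]
BG distributions achieves total variation error $\eps$, where $C$ is an absolute constant (Theorem \ref{upper}). For small $\eps$, we prove a matching lower bound over the classes $\{\kappa\le\kappa_0,\ \Lambda\ge\lambda\}$ with $\kappa_0\ge2$ and $1\le\lambda\le\ell/100$ (Theorem \ref{lower}). It allows the components to have arbitrary parameters.

Several of our tools are known. We use the Dirichlet-mean form of a gamma convolution (see \cite{JRY}) and the cancellation of two exponential r.v.s of opposite signs, as in Kou \cite{Kou}. The use of geometrically spaced scales to reach a count of order $\ell^2$ goes back to Newman \cite{New}. Counts of this order also occur in approximation by sums of Gaussians \cite{SGA}. The reduction of normal location mixtures by moment matching is taken from Ghosal and van der Vaart \cite{GV}. Ma, Wu and Yang \cite{MWY} found sharp orders for such mixtures with a fixed variance. Our lower bound is a metric entropy comparison in the manner of Kolmogorov and Tikhomirov \cite{KT}.

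Section \ref{s2} collects the preliminary results. The exact representations are derived in Section \ref{s3}, and the upper and lower bounds for finite mixtures in Section \ref{s4}. Section \ref{s5} concerns the associated L\'evy process and stock model.

\section{Preliminary results}\label{s2}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $0<\eps\le1/2$, and $\ell=\log(1/\eps)$.

\subsection{Bilateral gamma distributions}
Let $Ga(\alpha,p)$ be the gamma distribution with rate $\alpha$ and shape $p$. The symbols $\Gamma_p,\Gamma'_q$ stand for independent gamma r.v.s with rate one and the indicated shapes, with $\Gamma_0=0$. The distribution $BG(\alpha,p,\beta,q)$ is that of $\Gamma_p/\alpha-\Gamma'_q/\beta$, see \cite{KuT}. Its characteristic function (cf) is
\[
(1-iz/\alpha)^{-p}(1+iz/\beta)^{-q}.
\]
We allow a shape to be zero. Mixtures always have non-negative weights with sum one.

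Put $u_a=(1-iaz)^{-1}$. For $p,b>0$ and $0<a_0\le a$, we have
\begin{align}
u_a^p&=\Big(\frac{a_0}{a}\Big)^pu_{a_0}^p+\int_{a_0}^a\frac{px^{p-1}}{a^p}\,u_x^{p+1}\,dx,\label{shrink}\\
u_au_{-b}&=\frac{a}{a+b}\,u_a+\frac{b}{a+b}\,u_{-b},\label{cancel}\\
u_a^p&=u_{a_0}^p\Big(\frac{r}{1-(1-r)u_{a_0}}\Big)^p,\qquad r=a_0/a.\label{nb}
\end{align}
The first identity follows from $\frac{d}{dx}(x^pu_x^p)=px^{p-1}u_x^{p+1}$, and the others are algebraic. Identity \eqref{nb} is the negative binomial relation behind \eqref{old}.

The sum of independent gamma r.v.s with rate one is independent of their proportions. Hence, if $G_j\sim Ga(1,s_j)$ are independent and $s=\sum_js_j$, then
\begin{equation}\label{dir}
\sum_ja_jG_j=A\,\Gamma_s,
\end{equation}
where $A$ is a random convex combination of the $a_j$ that is independent of $\Gamma_s$.

\subsection{Probability metrics and normal mixtures}
We write $d_K$ and $d_{TV}$ for the Kolmogorov and total variation distances. Thus $d_K\le d_{TV}$, and $d_{TV}$ is half the $L^1$ distance between the densities. Let $n_\tau$ denote the $\mathcal N(0,\tau^2)$ density. The next lemma is a version of the moment matching argument of \cite{GV}.

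\begin{lem}\label{quad}
Let $\nu$ be a probability measure on $[x_0-r\tau,x_0+r\tau]$, where $r,\tau>0$, and let $k\ge6r^2$ be an integer. Then $d_{TV}(\nu*n_\tau,\nu'*n_\tau)\le2\cdot4^{-k}$ for some probability measure $\nu'$ with at most $k$ atoms.
\end{lem}

\begin{proof}
Take $x_0=0$ and $\tau=1$. Gauss quadrature gives $\nu'$ on $[-r,r]$ with at most $k$ atoms and the same first $2k-1$ moments as $\nu$. The Hermite polynomials satisfy $n_1(x-y)=n_1(x)\sum_jH_j(x)y^j/j!$ and $\int|H_j|n_1\le\sqrt{j!}$. So the distance is at most
\[
\sum_{j\ge2k}\frac{r^j}{\sqrt{j!}}\le\sum_{j\ge2k}\Big(\frac{er^2}{j}\Big)^{j/2}\le\sum_{j\ge2k}2^{-j}.\qedhere
\]
\end{proof}

\begin{lem}\label{normal}
Every $\mathcal N(\mu,\tau^2)$ with $\tau>0$ is a total variation limit of BG distributions.
\end{lem}

\begin{proof}
Take $BG(\alpha,p,\alpha,q)$ with $p+q=\tau^2\alpha^2$ and $p-q=\mu\alpha$, and let $\alpha\to\infty$. The cfs converge to the normal cf. Their moduli are at most $(1+\tau^2z^2/2)^{-1}$ once $\tau^2\alpha^2\ge2$. Hence the densities converge pointwise, and Scheff\'e's lemma applies.
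\end{proof}

\section{Exact representations for linear combinations of BG random variables}\label{s3}

\subsection{Notations}
The r.v.\ studied in \cite{BV} is $T_n=\sum_{j=1}^n(w_j^{(1)}X_j-w_j^{(2)}Y_j)$, where the coefficients are positive and $X_j\sim Ga(\alpha_j,p_j)$, $Y_j\sim Ga(\beta_j,q_j)$ are all independent. Absorbing the rates into the coefficients, we write it as a finite sum
\begin{equation}\label{T}
T=\sum_ja_jG_j,\qquad a_j\ne0,\quad s_j>0,\quad G_j\sim Ga(1,s_j)\text{ independent}.
\end{equation}
In \eqref{T} we also allow all the weights $a_j$ to have the same sign. Put $p=\sum_{a_j>0}s_j$, $q=\sum_{a_j<0}s_j$ and $a^*=\max_j|a_j|$. The \emph{total shape}, the \emph{scale ratio} and the \emph{effective shape} of $T$ are
\begin{equation}\label{par}
S=p+q,\qquad\kappa=\frac{a^*}{\min_j|a_j|},\qquad\Lambda=\frac{\Var(T)}{(a^*)^2}=\sum_js_j\Big(\frac{a_j}{a^*}\Big)^2.
\end{equation}
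Note that $\Lambda$ is at least the shape attached to a weight of largest modulus. By concavity, $\log(1+\theta x)\ge\theta\log(1+x)$ for $0\le\theta\le1$ and $x\ge0$. So the cf of $T$ satisfies
\begin{equation}\label{cf}
|\phi_T(z)|\le(1+a^2z^2)^{-\Var(T)/(2a^2)}\qquad\text{for every }a\ge a^*.
\end{equation}

We call two rates $\eta,\xi\ge1/a^*$ \emph{admissible} if $\eta\ge1/a_j$ for all $a_j>0$ and $\xi\ge1/|a_j|$ for all $a_j<0$. The rates in \eqref{old} are the smallest admissible ones. Let $a_+$ and $a_-$ be the largest moduli of the positive and of the negative weights, with $a_+=1/\eta$ if $p=0$ and $a_-=1/\xi$ if $q=0$. Finally, using principal branches, let
\[
\mathcal M(t)=\prod_j(1-a_jt)^{-s_j},\qquad t\in\Omega=\mathbb C\setminus\{t\in\R:|t|\ge1/a^*\}.
\]

\subsection{A representation with one random scale}

\begin{thm}\label{one}
Let $T$ be as in \eqref{T} and let $\eta,\xi$ be admissible. There are r.v.s $D\in\{-1,0,1\}$ and $W$ such that
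\begin{equation}\label{rep1}
T\sim\begin{cases}
BG(1/W,\,p+1,\,\xi,\,q)&\text{if }D=1,\\
BG(\eta,\,p,\,\xi,\,q)&\text{if }D=0,\\
BG(\eta,\,p,\,1/W,\,q+1)&\text{if }D=-1,
\end{cases}
\end{equation}
with $1/\eta<W\le a_+$ on $\{D=1\}$ and $1/\xi<W\le a_-$ on $\{D=-1\}$. The mixing distribution is unique. For almost every $a\in(1/\eta,a_+)$,
\begin{equation}\label{law}
P(D=1,\ W>a)=\frac1{2\pi i}\oint\mathcal M(t)\,(1-at)^p(1+t/\xi)^q\,\frac{dt}{t},
\end{equation}
where the circle with diameter $[1/(2a^*),1/a]$ is traversed clockwise. The case $D=-1$ is given by the same formula applied to $-T$.
\end{thm}

\begin{proof}
Let the state $(a,b,k,l)$, with $k,l\in\{0,1\}$, stand for the distribution of $a\Gamma_{p+k}-b\Gamma'_{q+l}$. By \eqref{dir}, $T$ is a mixture of states $(A,B,0,0)$ with $A\in[1/\eta,a_+]$ and $B\in[1/\xi,a_-]$. We run a Markov chain from this random state.

A \emph{positive move} is allowed when $k=0$ and $a>1/\eta$. We draw $x$ from the density $px^{p-1}/a^p$ on $(0,a)$. If $x\le1/\eta$, the new state is $(1/\eta,b,0,l)$. Otherwise it is $(x,b,1,l)$. A \emph{negative move} is allowed when $l=0$ and $b>1/\xi$, and is defined symmetrically. If a move produces a state $(a,b,1,1)$, we replace it at once by $(a,b,1,0)$ with probability $a/(a+b)$, and by $(a,b,0,1)$ otherwise. At each step we make an allowed move, the positive one if there is a choice. We stop when no move is allowed.

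A positive move sets $a=1/\eta$ with probability at least $(\eta a_+)^{-p}$, and no positive move occurs afterwards. The analogous statement holds for negative moves. So the chain stops almost surely. By \eqref{shrink} and \eqref{cancel}, the cf of the current state at a fixed $z$ is a bounded martingale. Hence $T$ is the mixture of the final states. In a final state, $(k,l)\ne(1,1)$, $k=0$ forces $a=1/\eta$, and $l=0$ forces $b=1/\xi$. This proves \eqref{rep1} with $D=k-l$.

Now take any representation of the form \eqref{rep1}, and let $\mathcal M_{D,W}$ be the moment generating function of its component. By analytic continuation, $\mathcal M=\E\mathcal M_{D,W}$ on $\Omega$. We evaluate the right side of \eqref{law} with $\mathcal M_{D,W}$ in place of $\mathcal M$. If $D\ne1$, or if $D=1$ and $W<a$, the integrand is analytic in the disc and continuous on its closure, so the value is $0$. If $D=1$ and $W>a$, the integrand equals
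\[
\Big(\frac{1-at}{1-Wt}\Big)^p\frac{1}{t(1-Wt)}.
\]
Outside the segment $[1/W,1/a]$, its only singularity is a pole at $0$ with residue $1$. It is continuous at $1/a$ and is $O(|t|^{-2})$ at infinity, so the value is $1$.

It remains to exchange the integral and the expectation. The integrand is uniformly bounded on $\{D\ne1\}$. The circle meets the real axis at a right angle. Hence, on $\{D=1\}$ and for $t$ on the circle, $|t-1/W|$ is at least a constant multiple of $|t-1/a|+|1/W-1/a|$. The integral of the modulus is therefore at most a constant multiple of $1+\big|\log|W-a|\big|$, with constants independent of $W$. This has finite expectation for almost every $a$, because the logarithm is locally integrable. Fubini's theorem gives \eqref{law}, and uniqueness follows.
\end{proof}

\subsection{An exact series with few significant terms}
We now obtain a discrete mixture, which can be compared directly with \eqref{old}. A \emph{term} of such a mixture is one BG distribution together with its weight.

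\begin{thm}\label{main}
Let $T$ be as in \eqref{T} and let $\eta,\xi$ be admissible. There are integer-valued r.v.s $I\ge0$ and $K$, with $I=0$ on $\{K=0\}$, such that
\begin{equation}\label{rep2}
T\sim\begin{cases}
BG(2^{-I}\eta,\ p+K,\ \xi,\ q)&\text{if }K\ge0,\\
BG(\eta,\ p,\ 2^{-I}\xi,\ q+|K|)&\text{if }K<0.
\end{cases}
\end{equation}
Let $N(\eps)$ be the least number of terms of \eqref{rep2} with total weight at least $1-\eps$. The following hold for every $\eps\in(0,1/2]$.
\begin{itemize}
\item[(i)] We have $N(\eps)\le C(S+\ell)\big(1+\log(\eta a_+)+\log(\xi a_-)\big)$.
\item[(ii)] If $\eta=\xi=1/\min_j|a_j|$ and $\gamma=\min\{\Lambda,1/2\}$, then
\[
N(\eps)\le C(S+\ell)\min\big\{\log2\kappa,\ \ell/\gamma+\log(1+S)\big\}.
\]
\end{itemize}
\end{thm}

\begin{proof}
On $\{D=0\}$ set $I=K=0$. On $\{D=1\}$ set $I=\lfloor\log_2(\eta W)\rfloor$ and $r=2^I/(\eta W)\in(1/2,1]$, and let
\begin{equation}\label{K}
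P(K=k+1\mid D,W)=\binom{p+k}{k}r^{p+1}(1-r)^k,\qquad k\ge0.
\end{equation}
On $\{D=-1\}$ define $I$ and $-K$ in the same way, using $\xi$ and $q$. Then \eqref{rep2} follows from \eqref{rep1} and \eqref{nb}.

(i) On $\{D=1\}$, the conditional expectation of $(4/3)^{K-1}$ is $(3r/(4r-1))^{p+1}\le(3/2)^{p+1}$. The case $D=-1$ is similar. Hence
\[
P(|K|>k)\le(3/2)^{S+1}(3/4)^k,
\]
which is at most $\eps/2$ for some $k\le C(S+\ell)$. Also, $I\le\log_2(\eta a_+)$ if $K>0$ and $I\le\log_2(\xi a_-)$ if $K<0$. Counting the pairs $(I,K)$ proves (i).

(ii) The bound with $\log2\kappa$ follows from (i). For the other bound, assume $a^*=1$. Then \eqref{cf} gives $|\phi_T(z)|\le|z|^{-\gamma}$. So, for $x>0$,
\[
P(|T|\le x)\le2\,\E\frac1{1+T^2/x^2}=\int_\R e^{-|u|}\phi_T(u/x)\,du\le2\,\Gamma(1-\gamma)\,x^\gamma\le4x^\gamma.
\]
On the event $E=\{D\ne0,\ W\le\delta\}$, both scales of the component in \eqref{rep1} are at most $\delta$, because $\eta=\xi$. By Markov's inequality, this component gives mass at least $1/2$ to $\{|x|\le2\delta(S+1)\}$. Therefore
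\[
P(E)\le8\big(2\delta(S+1)\big)^\gamma.
\]
Choose $\delta$ so that the right side is $\eps/2$. On $\{D\ne0\}\setminus E$ we have $\delta<W\le1$, so $I$ takes at most
\[
2+\log_2(1/\delta)\le C\big(\ell/\gamma+\log(1+S)\big)
\]
values there. Together with the bound on $K$, this proves (ii).
\end{proof}

The weights in \eqref{rep2} are determined by \eqref{law} and \eqref{K}, and they do not depend on $\eps$.

\begin{exmp}\label{ex}
Let $\kappa\ge2$ and $T=(G_1-G_2)+(G_3-G_4)/\kappa$, with all shapes equal to one. By \eqref{nb}, the r.v.s $L_2,M_2$ in \eqref{old} are geometric, and the term $(j,k)$ has weight $\kappa^{-2}(1-1/\kappa)^{j+k}$. The $m(m+1)/2$ heaviest terms are those with $j+k<m$. They omit mass at least $(1-1/\kappa)^m\ge4^{-m/\kappa}$. Taking $m=\lfloor\kappa\ell/\log4\rfloor$, we see that \eqref{old} needs at least $c\kappa^2\ell^2$ terms. By Theorem \ref{main}(ii), the series \eqref{rep2} needs at most $C\ell\min\{\log\kappa,\ell\}$.
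\end{exmp}

The next result shows that the total shape must enter any bound for exact representations.

\begin{pro}\label{shape}
Let $S\ge16$ and $T=\Gamma_1+\Gamma'_{S-1}/S$, so that $\Lambda\ge1$. In any exact representation of $T$ as a mixture of BG distributions, every term has weight at most $6/\sqrt S$.
\end{pro}

\begin{proof}
Let a BG distribution $\mu$ have weight $w>0$. Then $w\mu$ is dominated by the law of $T$. Since $T>0$, we have $\mu=Ga(\alpha,s)$ for some $\alpha,s>0$. Since $P(T\le x)=O(x^S)$ as $x\downarrow0$, we have $s\ge S$. Put $y=2/\sqrt S\le1/2$. By Chebyshev's inequality, $\mu$ gives mass at least $3/4$ to $[(1-y)s/\alpha,(1+y)s/\alpha]$. The density of $T$ at $x>0$ is at most $e^{-x}\E e^{\Gamma'_{S-1}/S}\le e^{1-x}\le1/x$. Hence
\[
\frac34w\le\log\frac{1+y}{1-y}\le2y\log3,
\]
which gives the result.
\end{proof}

\section{Approximation by finite mixtures of BG distributions}\label{s4}

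Let $N_{TV}(T,\eps)$ be the least $N$ such that some mixture of $N$ BG distributions is within total variation distance $\eps$ of $T$. Define $N_K(T,\eps)$ in the same way for the Kolmogorov distance. Keeping the heaviest terms of \eqref{rep2} and renormalizing, we get
\begin{equation}\label{chain}
N_K(T,\eps)\le N_{TV}(T,\eps)\le N(\eps).
\end{equation}

\subsection{A bound free of the number of summands}
We first show that a linear combination with large effective shape is exponentially close to a normal location mixture.

\begin{lem}\label{decon}
Let $X$ be of the form \eqref{T}, with variance $\sigma^2$ and effective shape at least $s\ge1$. For $0<\tau\le\sigma/2$, there is a probability measure $\nu$ on $[\E X-\sigma\sqrt s,\ \E X+\sigma\sqrt s]$ such that
\[
d_{TV}(X,\nu*n_\tau)\le Ce^{-cs}.
\]
\end{lem}

\begin{proof}
By adjusting $C$, we may assume that $s$ is large. Center $X$ and take $\sigma=1$, so that $\sum_js_ja_j^2=1$ and $|a_j|\le s^{-1/2}$. Put
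\[
R=\sqrt s/100,\qquad v=1-\tau^2\in[3/4,1],\qquad\psi(t)=\log\E e^{tX}-\tau^2t^2/2.
\]
For complex $|t|\le2R$, we have $|a_jt|\le1/50$, and so
\[
|\psi''(t)-v|\le\sum_js_ja_j^2\,\big|(1-a_jt)^{-2}-1\big|\le1/20.
\]
For real $|x|,|y|\le R$, Taylor's formula gives $\psi(x)\le0.525x^2$ and
\begin{equation}\label{taylor}
\psi(x+iy)=\psi(x)+iy\psi'(x)-\tfrac12y^2m(x,y),\qquad|m(x,y)-v|\le1/20.
\end{equation}
In particular, $\operatorname{Re}\psi(x+iy)\le\psi(x)-0.35y^2$. Define the real function
\[
g(u)=\frac1{2\pi}\int_{-R}^Re^{\psi(iy)-iyu}\,dy,
\]
which satisfies $|g|\le R/\pi$. We show that $g$ is nearly non-negative and nearly supported in $[-R/3,R/3]$.

Let $|x|\le R/2$ and $xu\ge0$, and move the contour from $\operatorname{Re}t=0$ to $\operatorname{Re}t=x$. On the two horizontal segments, $\operatorname{Re}(\psi(t)-tu)\le0.525R^2/4-0.35R^2\le-R^2/5$. Thus
\begin{equation}\label{shift}
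\Big|g(u)-\frac1{2\pi}\int_{-R}^Re^{\psi(x+iy)-(x+iy)u}\,dy\Big|\le Re^{-R^2/5}.
\end{equation}
If $|u|>R/3$, take $x=\pm R/3$ with the sign of $u$. Then $\psi(x)-xu\le-R^2/20$, and so $|g(u)|\le2Re^{-R^2/20}$.

If $|u|\le R/3$, take $x$ with $\psi'(x)=u$. Such an $x$ exists, with $|x|\le R/2$ and $xu\ge0$, because $\psi'(0)=0$ and $\psi''\ge0.7$. By \eqref{taylor}, the integral in \eqref{shift} is a positive multiple of the real number $\int_{-R}^Re^{-y^2m(x,y)/2}dy$. This number is at least
\[
\int_{-R}^Re^{-vy^2/2}\,dy-\frac1{40}\int_\R y^2e^{-0.35y^2}\,dy>1.7-0.11>0.
\]
Hence $g(u)\ge-Re^{-R^2/5}$. It follows that $g_0=\max\{g,0\}\mathbf 1_{[-R/3,R/3]}$ satisfies $\|g-g_0\|_\infty\le Ce^{-cs}$.

Let $f$ be the density of $X$. Since $g*n_\tau(u)=\frac1{2\pi}\int_{-R}^R\phi_X(y)e^{-iyu}dy$, the bound \eqref{cf} gives
\[
\|f-g*n_\tau\|_\infty\le\int_{|y|>R}(1+y^2/s)^{-s/2}\,dy\le Ce^{-cs}.
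\]
So $\int_{-R}^R|f-g_0*n_\tau|\le Ce^{-cs}$. Outside $[-R,R]$, the mass of $f$ is at most $2e^{-0.475R^2}$, because $\E e^{\pm RX}\le e^{0.525R^2}$. The mass of $g_0*n_\tau$ there is at most $CR^2e^{-cR^2}$. Therefore $\|f-g_0*n_\tau\|_1\le Ce^{-cs}$. In particular, $|\int g_0-1|\le Ce^{-cs}$, and we take $\nu$ with density $g_0/\int g_0$.
\end{proof}

\begin{thm}\label{upper}
Let $T$ be any linear combination \eqref{T} and let $0<\eps\le1/2$. Then
\begin{equation}\label{ub}
N_{TV}(T,\eps)\le C\ell\,\big(1+\min\{\log\kappa,\ \ell/\Lambda\}\big).
\end{equation}
Moreover, $T$ is within total variation distance $\eps$ of a mixture of at most $C\ell(1+\ell/\Lambda)$ normal distributions.
\end{thm}

\begin{proof}
Assume $a^*=1$. Let $s\ge1$ be a large absolute multiple of $\ell$, such that $e^{-s}$ and the error in Lemma \ref{decon} are both at most $\eps/4$.

\emph{Step 1: conditioning.} Go through the summands in order of decreasing $|a_j|$, placing the positive ones in one group and the negative ones in another. Stop when one group has total shape $s$, or when no summand is left. To reach $s$ exactly, split the last gamma r.v.\ into two independent parts if necessary. Then add summands of weight zero, so that each group has total shape $s$. By \eqref{dir},
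\[
T=A\Gamma_s-B\Gamma'_s+Z,
\]
where $A,B\in[0,1]$, $Z$ is the sum of the unused summands, and the five r.v.s are independent. Put $M=\max\{A,B\}>0$, $x_0=\E Z$ and $V=\Var(Z)$. If there are unused summands, then one group contains no zero weight. So $M$ is at least the modulus of every weight in $Z$.

Given $(A,B)$, the r.v.\ $T$ is thus of the form \eqref{T}, with largest scale $M$ and variance
\begin{equation}\label{var}
\sigma^2=V+s(A^2+B^2)\in[V+sM^2,\ V+2s].
\end{equation}
Its effective shape is at least $s$, and its mean is within $sM\le\sigma\sqrt s$ of $x_0$. Apply Lemma \ref{decon}, with $\tau$ the power of two in $(\sigma/4,\sigma/2]$. The measure $\nu$ constructed there depends measurably on $(A,B)$, and it is supported in
\begin{equation}\label{supp}
[x_0-8\tau\sqrt s,\ x_0+8\tau\sqrt s].
\end{equation}

\emph{Step 2: counting the values of $\tau$.} If $V>\Lambda/2$, then by \eqref{var} the ratio of any two values of $\sigma^2$ is at most $1+4s/\Lambda$. Suppose that $V\le\Lambda/2$, and put $\delta=e^{-6s/\Lambda}$. Let $\sum'$ and $\prod'$ run over the two groups. Then $\sum's_j|a_j|\ge\Lambda-V\ge\Lambda/2$, and
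\begin{align*}
P(M<\delta)&\le4^s\,\E\big[(1+A/\delta)^{-s}(1+B/\delta)^{-s}\big]=4^s\,\E e^{-(A\Gamma_s+B\Gamma'_s)/\delta}\\
&=4^s{\prod}'(1+|a_j|/\delta)^{-s_j}\le4^s(1+1/\delta)^{-\Lambda/2}\le e^{-s}.
\end{align*}
In this case we condition on $\{M\ge\delta\}$, at a cost of at most $\eps/4$. The ratio of two values of $\sigma^2$ is then at most $2/\delta^2$. In both cases, $\tau$ takes at most $C(1+s/\Lambda)$ values.

\emph{Step 3: reduction to a finite mixture.} For each value of $\tau$, average the measures $\nu$ over the corresponding $(A,B)$. The average is still supported in \eqref{supp}. By Lemma \ref{quad} with $r=8\sqrt s$, it can be replaced by a measure with at most $\lceil384s\rceil$ atoms, at a cost of at most $\eps/4$. We obtain a mixture of at most $Cs(1+s/\Lambda)$ normal distributions within $3\eps/4$ of $T$. By Lemma \ref{normal}, each component can be replaced by a BG distribution within $\eps/4$ of it.

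It remains to prove the bound with $\log\kappa$. If $S<2s$, it follows from Theorem \ref{main}(ii) and \eqref{chain}. If $S\ge2s$, one group contains no zero weight, so $M\ge1/\kappa$. By \eqref{var}, $\tau$ then takes at most $C\log2\kappa$ values, and Step 3 completes the proof.
\end{proof}

\begin{cor}\label{chaos}
Let $F=\sum_{j\ge1}c_j(\zeta_j^2-1)$, where the $\zeta_j$ are independent standard normal r.v.s and $0<\sum_jc_j^2<\infty$. For $0<\eps\le1/2$, the r.v.\ $F$ is within total variation distance $\eps$ of a mixture of at most $C\log^2(1/\eps)$ normal distributions. The same holds with BG distributions.
\end{cor}

\begin{proof}
We may assume $c_1\ne0$. The partial sums converge to $F$ in total variation, because the first summand has a density and translation is continuous in $L^1$. Each partial sum is a translate of a r.v.\ \eqref{T} with $\Lambda\ge1/2$. Apply the last part of Theorem \ref{upper} with $\eps/3$, and then Lemma \ref{normal}.
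\end{proof}

\subsection{A matching lower bound}
The BG family is not compact. The next lemma shows that its cfs nevertheless have a small net on a lattice of frequencies.

\begin{lem}\label{net}
Let $\eps$ be sufficiently small, $\mathcal Z=\eps\mathbb Z\cap[1,1/\eps]$ and $1\le N\le1/\eps$. There is a set of at most $\eps^{-CN}$ functions on $\mathcal Z$ such that the cf of every mixture of $N$ BG distributions is uniformly within $3\eps$ of one of them.
\end{lem}

\begin{proof}
Consider first $\phi(z)=(1-iaz)^{-p}$, with $a>0$ and $p\ge0$. If $p\log(1+a^2)\ge2\ell$, then $|\phi|\le\eps$ on $\mathcal Z$, and we approximate $\phi$ by $0$. Otherwise there are three cases.
\begin{itemize}
\item[(a)] If $a<\eps^5$, then $v=pa^2\le4\ell$, and $\phi(z)=e^{i\mu z-vz^2/2}+O(\ell\eps^2)$ on $\mathcal Z$ with $\mu=pa$. Since $z\in\eps\mathbb Z$, we may reduce $\mu$ modulo $2\pi/\eps$.
\item[(b)] If $a>\eps^{-5}$, then $p\le1/5$, and $\phi(z)=w(-iz)^{-p}+O(\eps^5)$ with $w=a^{-p}\in[0,1]$.
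\item[(c)] If $\eps^5\le a\le\eps^{-5}$, then $p\le4\ell\eps^{-10}$.
\end{itemize}
In each case we have a family of functions bounded by one, indexed by $(\mu,v)$, $(w,p)$ or $(a,p)$ in a rectangle with sides at most $\eps^{-C}$. The derivatives in these parameters are bounded by $\eps^{-C}$ on $\mathcal Z$. Grids in the three rectangles therefore give at most $\eps^{-C}$ functions, bounded by one, that approximate every gamma cf within $\eps$.

A BG cf is the product of a gamma cf and the conjugate of another, so it is approximated within $2\eps$. Rounding the $N$ mixture weights to multiples of $\eps^2$ costs at most a further $\eps$.
\end{proof}

\begin{thm}\label{lower}
There is an absolute constant $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $2\le\kappa_0\le\infty$ and $1\le\lambda\le\ell/100$. Then there is a linear combination $T$ of at most $\ell^2$ independent BG r.v.s, with $\kappa\le\kappa_0$, $\Lambda\ge\lambda$ and $S\le\lambda+2$, such that
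\[
N_K(T,\eps)\ge c\,\ell\min\{\log\kappa_0,\ \ell/\lambda\}.
\]
\end{thm}

\begin{proof}
Put $h=\ell/100$, which is large, and
\[
J=\min\{\log\kappa_0,\,h/\lambda\}\in[\log2,h],\qquad m=\lfloor hJ\rfloor,\qquad a_j=e^{-j/h},\qquad B=\lceil e^h\rceil.
\]
Let $\Theta=\{k/(mB):1\le k\le B\}^m$. For $\theta\in\Theta$, define
\[
T_\theta=X_0+\sum_{j=1}^ma_jX_j,
\]
where $X_0\sim BG(1,\lambda/2,1,\lambda/2)$ and $X_j\sim BG(1,\theta_j,1,1/m)$ are independent. Each $T_\theta$ satisfies the constraints of the theorem. Let $\phi_\theta$ be its cf and let $R=2e^J$. For $0\le z\le R$,
\begin{equation}\label{mod}
|\phi_\theta(z)|\ge(1+R^2)^{-(\lambda+2)/2}\ge(3e^J)^{-3\lambda}\ge e^{-7h}.
\end{equation}

\emph{Step 1: the cfs are separated.} Let $\Delta=\theta-\theta'\ne0$. An argument of $\phi_\theta(z)/\phi_{\theta'}(z)$ is
\[
F(z)=\sum_{j=1}^m\Delta_j\arctan(a_jz).
\]
Since $\|\Delta\|_1\le1$, we have $|F|\le\pi/2$, $|F'|\le1$ and $|F''|\le1$. At the points $z_k=e^{k/h}$, $1\le k\le m$,
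\[
2z_kF'(z_k)=\sum_j\Delta_j\sech\big((k-j)/h\big).
\]
We use $\sech u=\frac12\int_\R\sech(\pi\omega/2)e^{i\omega u}d\omega$ and keep only $|\omega|\le\pi h$. Parseval's identity gives
\begin{align*}
2\sum_k\Delta_kz_kF'(z_k)&=\frac12\int_\R\sech(\pi\omega/2)\Big|\sum_j\Delta_je^{ij\omega/h}\Big|^2d\omega\\
&\ge\pi h\,\sech(\pi^2h/2)\,\|\Delta\|_2^2\ \ge\ e^{-5h}\|\Delta\|_2^2.
\end{align*}
Now $\|\Delta\|_1\le\sqrt m\,\|\Delta\|_2$, $\|\Delta\|_2\ge1/(mB)$, $m\le h^2$ and $z_k\le e^h$. So, for some $k$,
\[
|F'(z_k)|\ge\frac{e^{-7h}}{4h^3}\ge e^{-8h}=:\beta.
\]
On $[z_k,z_k+\beta/2]$, the derivative $F'$ has constant sign and modulus at least $\beta/2$. Hence $|F|\ge\beta^2/8$ at an endpoint of this interval. As $\eps=e^{-100h}$, it follows that $|F(z)|\ge\beta^2/9$ at some $z\in\mathcal Z\cap[1,R]$. At this point, by \eqref{mod},
\begin{equation}\label{sep}
|\phi_\theta(z)-\phi_{\theta'}(z)|\ge|\phi_{\theta'}(z)|\,|\sin F(z)|\ge\frac{2}{9\pi}e^{-23h}\ge\eps^{1/4}.
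\end{equation}

\emph{Step 2: counting.} Let $N=\max_\theta N_K(T_\theta,\eps)$. Since $m\ge c\ell\min\{\log\kappa_0,\ell/\lambda\}$, it suffices to show that $N\ge cm$. We may therefore assume $N\le m$, so that $N\le1/\eps$. For each $\theta$, choose a mixture $U_\theta$ of $N$ BG distributions with $d_K(T_\theta,U_\theta)\le\eps$.

Let $x=\eps^{-1/2}$. Integration by parts on $(-x,x]$, together with $P(|T_\theta|\ge x)\le(\lambda+2)/x$, gives
\[
|\phi_\theta(z)-\phi_{U_\theta}(z)|\le4\eps+2(R+\lambda+2)\sqrt\eps\le\eps^{1/3},\qquad0\le z\le R.
\]
So each $\phi_\theta$ is within $\eps^{1/3}+3\eps$ of a function from Lemma \ref{net}, uniformly on $\mathcal Z\cap[1,R]$. By \eqref{sep}, distinct $\theta$ require distinct functions. Thus $e^{hm}\le|\Theta|\le e^{CN\ell}$, and $N\ge cm$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together give the following.

\begin{cor}\label{sharp}
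Let $0<\eps\le\eps_0$, $2\le\kappa_0\le\infty$ and $1\le\lambda\le\ell/100$. Let $\mathcal T$ be the class of all r.v.s \eqref{T} with $\kappa\le\kappa_0$ and $\Lambda\ge\lambda$. Then, with absolute implied constants,
\[
\sup_{T\in\mathcal T}N_K(T,\eps)\ \asymp\ \sup_{T\in\mathcal T}N_{TV}(T,\eps)\ \asymp\ \ell\min\{\log\kappa_0,\ \ell/\lambda\}.
\]
\end{cor}

\begin{rem}
(i) The truncation argument behind \eqref{chain} applies to every exact series of BG distributions with non-negative weights. Take $\lambda=1$ in Theorem \ref{lower}, and consider the class $S\le3$, $\Lambda\ge1$, $\kappa\le\kappa_0$. For $\kappa_0\ge2$ and small $\eps$, no such series can improve on the order $\ell\min\{\log\kappa_0,\ell\}$ of Theorem \ref{main}(ii) over this class.

(ii) The lower bound concerns the worst case, and its proof uses many summands with small shapes. We do not claim it for a fixed number of summands or for the quadratic forms of Corollary \ref{chaos}. Also, Theorem \ref{main} and Proposition \ref{shape} do not settle the best power of $S$ for exact series.

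(iii) All the bounds count mixture components. They do not estimate the cost of computing the mixture weights.
\end{rem}

\section{The mixed bilateral gamma process}\label{s5}

Let $\{T(t)\}_{t\ge0}$ be the L\'evy process with $T(1)$ distributed as $T$, as in \cite[Section 5]{BV}. For $t>0$, the r.v.\ $T(t)$ is of the form \eqref{T}, with the same weights and with shapes $ts_j$. Its parameters \eqref{par} are $tS$, $\kappa$ and $t\Lambda$. Hence Theorems \ref{one}, \ref{main} and \ref{upper} apply to every increment.

\subsection{Pricing formula}
Suppose that, under the pricing measure, the stock price at time $t$ is $x_0e^{T(t)}$ with $x_0>0$, and that the interest rate is $r\ge0$. A European put with strike $k>0$ and maturity $t$ has price $\pi(k,t)=e^{-rt}\,\E(k-x_0e^{T(t)})^+$.

\begin{cor}
Let $t>0$ and $0<\eps\le1/2$. There are BG r.v.s $Z_1,\dots,Z_N$ and mixture weights $w_1,\dots,w_N$, with
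\[
N\le C\ell\,\Big(1+\min\Big\{\log\kappa,\ \frac{\ell}{t\Lambda}\Big\}\Big),
\]
such that, for all strikes $k>0$ simultaneously,
\[
\Big|\pi(k,t)-e^{-rt}\sum_{j=1}^Nw_j\,\E\big(k-x_0e^{Z_j}\big)^+\Big|\le\eps k.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{upper} to $T(t)$, and note that the payoff takes values in $[0,k]$.
\end{proof}

The mixture depends on $t$, but $C\ell\log2\kappa$ components suffice for every maturity and every number of summands.

\end{document}
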